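\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\load}{\text{\textit{load}}}
\newcommand{\alive}{\text{\textit{Alive}}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\arrive}{\textsc{Arrive}}
\newcommand{\depart}{\textsc{Depart}}
\newcommand{\extend}{\textsc{Extend}}
\newcommand{\place}{\textsc{Place}}

\begin{document}

\title{Below Logarithmic Load with Amortized Rerouting: online routing of hop-bounded virtual circuits with unknown durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much rerouting is needed to serve virtual circuits of unknown duration with less than the $O(\log n)$ load achieved by Awerbuch et al.~\cite{AAPW}. The answer is governed by the number $h$ of hops allowed in a route. Assume unit demands, polynomially bounded capacities of at least $\log h$, and that the alive requests always fit fractionally on $h$-hop routes. Fix an integer $k\ge1$ and $0<\delta\le1/2$, and let $(\log n)^{2/\delta}\le h\le n$. We prove that, for every budget between $h^{k-1+\delta}$ and $h^{k-\delta}$ amortized reroutes per request, the best load that can be guaranteed is $\Theta((\log n/\log h)^{1/k})$. The lower bound holds even for offline algorithms that split requests. For fixed $h$ and $\eps$, and capacities above a suitable constant, we obtain load $1+\eps$ with polylogarithmically many expected amortized reroutes against an oblivious adversary.
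\end{abstract}

\section{Introduction}
In online routing of virtual circuits, requests arrive one at a time in an $n$-vertex network, and each must be given a path at once. If requests never leave and paths never change, the best competitive ratio for the load in directed networks is $\Theta(\log n)$~\cite{AAFPW,ANR}. If requests leave at unknown times, the ratio becomes polynomial~\cite{ABK}. Awerbuch, Azar, Plotkin and Waarts~\cite{AAPW} recovered the ratio $O(\log n)$ by rerouting each request $O(\log n)$ times. Even and Medina~\cite{EM} gave a primal-dual analysis of that algorithm. They showed that it competes with an optimum that may split requests and reroute all of them at every step.

These results use rerouting to undo the damage caused by departures. But an algorithm that reroutes is no longer subject to the online lower bound, and with enough reroutes it can follow the optimum. We study how the load falls from $\log n$ to $1$ as the number of reroutes grows.

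Earlier work answers this for problems with the structure of a single flow. Unit jobs with restricted assignment can be kept at constant ratio with $O(\log n)$ amortized reassignments~\cite{AAPW,Wes}. For the special case of edge orientation~\cite{BF}, much sharper bounds were found recently~\cite{DENS,DG}. In the absence of departures, constant ratios with small recourse are known for single-sink flows and for unrelated machines~\cite{GKS,KLS}. With departures, Krishnaswamy, Li and Suriyanarayana~\cite{KLS} showed that ratio $\alpha$ on unrelated machines costs $n^{\Omega(1/\alpha)}$ reassignments per job, even offline. Bhattacharya et al.~\cite{BBLS} gave a nonmonotone primal-dual algorithm for packing-covering programs whose movement is competitive with that of the best offline solution. Their guarantee does not say how much movement is needed. Multicommodity routing has a difficulty that single flows lack: a rerouted request may displace another request on every edge of its new path, so repairs branch.

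We show that the number $h$ of edges allowed in a route determines the cost of this branching. As in~\cite{EM}, demands are of unit size, and we assume that the input is \emph{feasible}: at every time, the alive requests can be routed fractionally within the capacities, here on routes of at most $h$ edges. Reroutes are amortized over the requests, and randomized algorithms face an oblivious adversary. For polynomially bounded capacities, our results are as follows.
\begin{enumerate}
\item For every $k\ge1$, a randomized algorithm has load $O((\log n)^{1/k}+\log h)$ with $O(h^{k-1}\log n)$ reroutes per request (Theorem~\ref{thm:rand}). The term $\log h$ disappears if capacities are at least $\log h$. Thus, for polylogarithmic $h$, polylogarithmically many reroutes reduce the load to any fixed positive power of $\log n$. Theorem~\ref{thm:det} gives a deterministic version.
\item If capacities are $\Omega(\eps^{-2}\log(h/\eps))$, the algorithm reaches load $1+\eps$ with $(\eps^{-1}\log n)^{O(\eps^{-1}\log h)}$ reroutes per request (Corollary~\ref{cor:eps}).
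\item If $h\ge4k$, then every algorithm with fewer than $\frac12\lfloor h/2k\rfloor^k-1$ reroutes per request has load $\Omega((\log n/\log h)^{1/k})$ on some directed network. This holds even if the algorithm knows the future and splits requests, and the constant does not depend on $k$ (Theorem~\ref{thm:lb}).
\end{enumerate}
When $h$ exceeds a suitable power of $\log n$ and capacities are at least $\log h$, the bounds meet, and the trade-off is a staircase (Corollary~\ref{cor:stairs}). Write $\Lambda=\log n/\log h$. The optimal load stays of order $\Lambda$ while the budget grows from a small power of $h$ to nearly $h$. It then drops to $\Lambda^{1/2}$, stays there until nearly $h^2$, drops to $\Lambda^{1/3}$, and so on. We also determine the cost of constant load up to a constant in the exponent (Corollary~\ref{cor:const}). For $h=\log n$ and capacities $\Omega(\log\log n)$, it is $2^{\Theta((\log\log n)^2)}$ reroutes per request.

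The algorithm rests on a contraction. When displaced flow is sent along an optimal solution, each round of repairs may multiply the amount of moved flow by $h$, but it divides the largest excess by the present load. We stop after $k-1$ rounds and accept the remaining excess. A hierarchy of snapshots, in the manner of Bentley and Saxe~\cite{BS}, ensures that only logarithmically many excesses add up. Single paths are then obtained by partial resampling~\cite{MT,HS}; see~\cite{HMRST} for a general treatment of resampling under updates. The lower bound uses a family of subcubes of a grid of time steps, in which a request with routes of at most $h$ edges is forced through about $(h/2k)^k$ routes on average. We embed it in a graph by the convexity device of Behrend~\cite{Beh}, as used for unique paths in layered graphs by Hesse~\cite{Hes}.

\section{Problem Definition}
\subsection{Online Routing with a Hop Bound}
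The network is a simple graph $G=(V,E)$, directed or undirected, with $n$ vertices and capacities $c_e\ge1$. Let $\cmin\eqdf\min_ec_e$ and $M\eqdf\max\{2,\sum_ec_e\}$. We are also given a hop bound $h\ge2$. Logarithms are to base $2$, and $[b]=\{1,\dots,b\}$.

A request $j$ has unit demand, a source, and a different destination. Let $\Gamma_j$ be the set of paths between them that have at most $h$ edges. The input is a finite sequence of events, each being the arrival or the departure of one request. The set of requests present after event $t$ is denoted by $\alive_t$.

An \emph{allocation} $f$ for a set of requests gives each request $j$ a probability distribution $f_j$ on $\Gamma_j$. It is \emph{nonsplittable} if each $f_j$ is concentrated on one path. We write
\[
f_j(e)\eqdf\sum_{p\ni e}f_j(p),\qquad
\load(e,f)\eqdf\frac1{c_e}\sum_jf_j(e),\qquad
\load(f)\eqdf\max_e\load(e,f).
\]
We put $f_j=0$ for requests that $f$ does not serve, and define $\|f-f'\|\eqdf\sum_{j,p}|f_j(p)-f'_j(p)|$.

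The input is \emph{feasible} if every set $\alive_t$ has an allocation of load at most $1$. In this case $|\alive_t|\le M$. It is \emph{strongly feasible} if these allocations can be chosen nonsplittable. After event $t$, an algorithm outputs an allocation $f^t$ for $\alive_t$, and its load is $\max_t\load(f^t)$. As in~\cite{EM}, the load on feasible inputs plays the role of the competitive ratio.

\subsection{Rerouting}
For a request $j$ that is alive both before and after event $t$, let
\[
\Delta_j^t\eqdf\frac12\sum_p|f^t_j(p)-f^{t-1}_j(p)|.
\]
The \emph{cost} of an execution is $\sum_{t,j}\Delta_j^t$. For nonsplittable allocations, this is the number of path changes. An algorithm makes \emph{$R$ reroutes per request} if its cost on every input is at most $R$ times the number of arrivals. For a randomized algorithm, the input is fixed in advance and we take the expected cost.

The bound in~\cite{AAPW,EM} holds for each request separately. The following variant of the argument of~\cite{ANR} explains why we amortize.

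\begin{rem}
A deterministic nonsplittable algorithm that reroutes each request at most $R(n)$ times has load $\Omega(\log n)$, for every function $R$ and already for $h=2$.

Take a complete binary tree of depth $D$. In the network, each leaf has an edge to a common destination, each inner node has an edge to every leaf below it, and capacities are $1$. To \emph{play} an inner node $v$, issue half as many requests from $v$ as it has leaves, play its two children alternately many times, and then terminate these requests. Playing a leaf does nothing. The input is feasible, since the requests of $v$ fit below the child that is not being played. With enough alternations, there are two consecutive plays during which no request of $v$ moves. Descend into the one whose leaves have the larger average load from $v$ and its ancestors, and repeat. This leads to a leaf of load at least $D/2$.
\end{rem}

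\section{The Online Algorithm \alg}\label{sec:alg}
We first describe a splittable algorithm, listed as Algorithm~\ref{alg:alg}. Its parameters are integers $k\ge1$ and $B\ge2$. Let
\[
L\eqdf\lceil\log_BM\rceil,\qquad
\lambda_0\eqdf(kL)^{1/k},\qquad
\lambda_i\eqdf\lambda_0+i\cdot\lambda_0^{1-k}\quad(1\le i\le L).
\]
The algorithm stores the number $a$ of arrivals so far, and allocations $F_0,\dots,F_L$ that we call \emph{snapshots}. Initially $a=0$ and the snapshots are empty. Snapshot $F_i$ is rewritten once every $B^{L-i}$ arrivals. It serves those alive requests that had arrived when it was last written. The output is $F_L$, which serves all alive requests.

There are three procedures. The procedure \depart\ deletes a request from all snapshots. The procedure \arrive\ computes an allocation $g$ of load at most $1$ for the alive requests, by solving a hop-bounded multicommodity flow LP. It then rebuilds the first snapshot that is due, starting from the preceding snapshot. This discards the repairs made since that preceding snapshot was written.

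The procedure \extend\ receives an allocation $f$ for a set $Y$, an allocation $g$ for a larger set $Y\cup Z$, and a bound $\lambda\ge1$ on the load of $f$. It chooses, for each edge $e$, a fraction $\theta_e\in[0,1]$ of the old flow that must leave $e$. A path $p$ loses the fraction $\theta(p)\eqdf\max_{e\in p}\theta_e$ of its flow. The removed flow and the new requests are routed according to $g$. Formally,
\begin{equation}\label{eq:ftheta}
y_j(\theta)\eqdf\begin{cases}\sum_p\theta(p)f_j(p)&j\in Y,\\ 1&j\in Z,\end{cases}
\qquad
f^\theta_j(p)\eqdf(1-\theta(p))f_j(p)+y_j(\theta)g_j(p).
\end{equation}
Each $f_j^\theta$ sums to $1$, so $f^\theta$ is an allocation for $Y\cup Z$. To make room for the flow routed according to $g$, the vector $\theta$ is replaced by
\begin{equation}\label{eq:phi}
\Phi(\theta)_e\eqdf\frac1{\lambda c_e}\sum_{j\in Y\cup Z}y_j(\theta)g_j(e).
\end{equation}

\begin{algorithm}[ht]
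\small
\underline{\textbf{\arrive}$(j)$}
\begin{algorithmic}[1]
\STATE $a\leftarrow a+1$. Let $i\ge0$ be the least index such that $B^{L-i}$ divides $a$.
\STATE Compute an allocation $g$ of load at most $1$ for all alive requests, including $j$.
\STATE \textbf{if} $i=0$ \textbf{then} $F_0\leftarrow g$ \textbf{else} $F_i\leftarrow\extend(F_{i-1},g,\lambda_{i-1})$.
\STATE Copy $F_i$ to $F_{i+1},\dots,F_L$.
\end{algorithmic}
\smallskip
\underline{\textbf{\depart}$(j)$}
\begin{algorithmic}[1]
\STATE Delete $j$ from every snapshot that serves it.
\end{algorithmic}
\smallskip
\underline{\textbf{\extend}$(f,g,\lambda)$}
\begin{algorithmic}[1]
\STATE $\theta\leftarrow\vec0$.
\STATE \textbf{repeat} $k-1$ times: $\theta\leftarrow\Phi(\theta)$.
\STATE \textbf{return} $f^\theta$.
\end{algorithmic}
\caption{\alg. After each event, the requests are served by $F_L$.}\label{alg:alg}
\end{algorithm}

\section{Analysis of \alg}
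We prove three upper bounds. In all of them, $k\ge1$ and $B\ge2$ are arbitrary integers, $L=\lceil\log_BM\rceil$, and
\[
\lambda_L=\Big(1+\frac1k\Big)(kL)^{1/k}\le3L^{1/k}.
\]

\begin{theorem}\label{thm:frac}
On feasible inputs, \alg\ maintains splittable allocations of load at most $\lambda_L$ with $7BLh^{k-1}$ reroutes per request.
\end{theorem}

\begin{theorem}\label{thm:rand}
For every $\eps\in(0,1]$, a randomized online algorithm maintains, on feasible inputs, nonsplittable allocations of load at most
\[
(1+\eps)\lambda_L+O\Big(\frac{\log(h/\eps)}{\eps\,\cmin}\Big)
\]
with $64BLh^{k-1}$ expected reroutes per request. The load bound holds with probability $1$.
\end{theorem}

\begin{theorem}\label{thm:det}
Suppose that the input is feasible, and that an offline solver returns a nonsplittable allocation of load at most $\rho$ for each set $\alive_t$. Then a deterministic online algorithm that calls the solver once per arrival maintains nonsplittable allocations of load at most $3\rho kL^{1/k}$ with $7BLh^{k-1}$ reroutes per request.
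\end{theorem}

In Theorem~\ref{thm:det}, exhaustive search gives $\rho=1$ on strongly feasible inputs. If $\cmin\ge\log|E|$, deterministic rounding~\cite{Rag} gives $\rho=O(1)$ in polynomial time.

We analyze \extend\ in Section~\ref{sec:extend}, and then prove the three theorems in order.

\subsection{Extending an Allocation}\label{sec:extend}
\begin{lemma}\label{lem:extend}
Let $f$ be an allocation for $Y$ of load at most $\lambda$, where $\lambda\ge1$. Let $Z$ be disjoint from $Y$, and let $g$ be an allocation for $Y\cup Z$ of load at most $1$. Then $f'=\extend(f,g,\lambda)$ satisfies
\[
\load(f')\le\lambda+\lambda^{1-k}\qquad\text{and}\qquad\|f'-f\|\le4h^{k-1}|Z|.
\]
\end{lemma}
\begin{proof}
Let $\theta^0=\vec0$ and $\theta^{i+1}=\Phi(\theta^i)$, so that $f'=f^{\theta^{k-1}}$. We have $0\le y_j(\theta)\le1$ and $|y_j(\theta)-y_j(\theta')|\le\|\theta-\theta'\|_\infty$. Since $\load(g)\le1$, the map $\Phi$ sends $[0,1]^E$ into $[0,1/\lambda]^E$, and
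\[
\|\Phi(\theta)-\Phi(\theta')\|_\infty\le\|\theta-\theta'\|_\infty/\lambda.
\]
Hence $\|\theta^k-\theta^{k-1}\|_\infty\le\lambda^{-k}$. Every path $p$ through $e$ has $\theta(p)\ge\theta_e$. By~\eqref{eq:ftheta} and~\eqref{eq:phi},
\[
\load(e,f')\le(1-\theta_e^{k-1})\lambda+\lambda\theta^k_e\le\lambda+\lambda^{1-k}.
\]

For the second bound, let $w_i\eqdf\sum_{j\in Y\cup Z}y_j(\theta^i)$. Then $w_0=|Z|$. Using $\theta(p)\le\sum_{e\in p}\theta_e$ and $\load(f)\le\lambda$, we get
\[
w_{i+1}\le|Z|+\sum_e\theta^{i+1}_e\lambda c_e
=|Z|+\sum_jy_j(\theta^i)\sum_eg_j(e)\le|Z|+hw_i.
\]
Thus $w_{k-1}\le(1+h+\dots+h^{k-1})|Z|\le2h^{k-1}|Z|$. Finally, \eqref{eq:ftheta} gives $\|f'-f\|\le2w_{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frac}}
\begin{proof}
We claim that, at all times, $\load(F_i)\le\lambda_i$ for every $i$, and
\begin{equation}\label{eq:inv}
\|F_i-F_{i-1}\|\le4h^{k-1}B^{L-i+1}\qquad(1\le i\le L).
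\end{equation}
Deleting a request preserves both properties. So do copying a snapshot and setting $F_0\leftarrow g$. When $F_i$ is computed by \extend, at most $B^{L-i+1}$ requests have arrived since $F_{i-1}$ was written. Lemma~\ref{lem:extend} then gives~\eqref{eq:inv}, and it bounds the load by $\lambda_{i-1}+\lambda_{i-1}^{1-k}\le\lambda_i$. This proves the claim, and with it the load bound.

Departures cost nothing. Consider an arrival with index $i\ge1$. It leaves $F_{i-1}$ unchanged. By~\eqref{eq:inv}, the old $F_L$ is within distance $8h^{k-1}B^{L-i+1}$ of $F_{i-1}$, and the new $F_L$ is within distance $4h^{k-1}B^{L-i+1}$. The arrival therefore costs at most $6h^{k-1}B^{L-i+1}$. An arrival with index $0$ costs at most $M\le B^L$. Among $a$ arrivals, at most $a/B^{L-i}$ have index $i$. The total cost is at most $(6BLh^{k-1}+1)a$.
\end{proof}

\subsection{Rounding, and the Proof of Theorem~\ref{thm:rand}}
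Theorem~\ref{thm:rand} follows by applying the next lemma to the output of \alg.

\begin{lemma}\label{lem:round}
Let $\eps\in(0,1]$. Fix an input with $a$ arrivals, and allocations $f^1,f^2,\dots$ for it that have load at most $\lambda$ and cost $W$ and are revealed online. A randomized online algorithm maintains nonsplittable allocations with at most $(1+\eps)\lambda c_e+O(\eps^{-1}\log(h/\eps))$ paths on each edge $e$, at expected cost at most $8(a+W)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the least positive integer with $(1+\eps)^\nu\ge6h(\nu+1)$, so $\nu=O(\eps^{-1}\log(h/\eps))$. Call an edge \emph{full} if it carries $T_e\eqdf\lceil(1+\eps)\lambda c_e\rceil+\nu-1$ paths. We never add a path to a full edge.

\medskip\noindent\emph{Tickets.}
Divide the lifetime of each request $j$ into \emph{segments}. The first begins at its arrival. If the present segment began at time $t_0$, the next begins at the first time $t$ with $\sum_{t_0<t'\le t}\Delta_j^{t'}>1$. The total number $S$ of segments is at most $a+W$.

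A \emph{ticket} for a segment is a Markov chain of paths $(p^t)$, indexed by the times of the segment, such that $p^t$ has distribution $f_j^t$ and $\Pr[p^t\ne p^{t-1}]=\Delta_j^t$. It is obtained by coupling consecutive distributions optimally, and it can be generated online from any time on. In expectation, a ticket changes its path at most once. Each segment has an infinite list of tickets, and all tickets are independent.

\medskip\noindent\emph{The algorithm.}
Each request holds one ticket, and takes the first ticket of a segment when that segment begins. At time $t$, an alive request is \emph{due} if one of its segments begins, or if its ticket changes path. Remove the departing request, if any, and all due requests from the network. Then call $\place(j)$ for each due request $j$, in order of arrival.

The call $\place(j)$ considers the path $p^t$ of the ticket held by $j$. If no edge of $p^t$ is full, it routes $j$ on $p^t$. Otherwise a \emph{collision} occurs at the first full edge $e$ of $p^t$. In this case, choose a uniformly random set $U$ of $\nu$ requests among the $T_e$ requests routed through $e$, and remove them from the network. Every request of $U\cup\{j\}$ discards its ticket and takes the next one. Then \place\ is called recursively for these requests, in order of arrival.

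\medskip\noindent\emph{Recording collisions.}
A \emph{$j$-tree} at time $t$ is finite, and is either empty or consists of the following:
a root $(e,U)$, where $U\subseteq\alive_t\setminus\{j\}$ and $|U|=\nu$, and an $i$-tree at time $t$ for each $i\in U\cup\{j\}$. A \emph{forest} has one $j$-tree at time $t$ for each pair $(t,j)$ with $j\in\alive_t$. The first $s$ collisions of an execution form a forest with $s$ nodes.

Give the root $(e,U)$ of a $j$-tree at time $t$ the weight
\[
\tau_e\cdot\binom{T_e}{\nu}^{-1}\prod_{i\in U}f^t_i(e).
\]
Here $\tau_e=f^t_j(e)$, with one exception. If the node is a root of the whole forest and no segment of $j$ begins at $t$, then $\tau_e$ is the probability that a ticket of $j$ changes at time $t$ to a path through $e$. The weight $w(F)$ of a forest is the product of the weights of its nodes.

The probability that the first $|F|$ collisions form $F$ is at most $w(F)$. Indeed, $F$ determines the order of its collisions, and hence which tickets each of them discards. These tickets are all distinct. Each must show a path through the edge of its collision, and in the exceptional case it must also have just changed. By independence, this accounts for the factors $\tau_e$ and $f_i^t(e)$. Given the tickets and the past, each prescribed set $U$ is chosen with probability at most $\binom{T_e}{\nu}^{-1}$.

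\medskip\noindent\emph{Counting forests.}
Put $\pi=\Delta_j^t$ in the exceptional case and $\pi=1$ otherwise, so that $\sum_e\tau_e\le\pi h$. Since $\sum_U\prod_{i\in U}f_i^t(e)\le(\lambda c_e)^\nu/\nu!$, the weights of all possible roots of a $j$-tree sum to at most
\[
\sum_e\tau_e\Big(\frac{\lambda c_e}{T_e-\nu+1}\Big)^\nu\le\frac{\pi h}{(1+\eps)^\nu}\le\frac\pi{6(\nu+1)}.
\]
By induction on the depth, the sum of $2^{|F|}w(F)$ over all $j$-trees $F$ is at most
\[
1+\frac{2\pi}{6(\nu+1)}\Big(1+\frac1{\nu+1}\Big)^{\nu+1}\le1+\frac\pi{\nu+1}.
\]
The values of $\pi$ at the roots of the forest sum to at most $S+W$. If $X$ denotes the number of collisions, then
\[
\sum_{s\ge0}2^s\Pr[X\ge s]\le\sum_F2^{|F|}w(F)\le\exp\Big(\frac{S+W}{\nu+1}\Big).
\]
Hence $X$ is finite with probability $1$, and Jensen's inequality gives $(\nu+1)\mathbb E[X]\le(S+W)/\ln2$.

The number of tickets taken is $S+(\nu+1)X$, whose expectation is at most $4(a+W)$. Each reroute is caused by taking a ticket, or by a change of path within a ticket that was taken. Whether a given ticket is taken is independent of its content. The expected cost is therefore at most twice the expected number of tickets taken.
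\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
We keep \arrive\ and \depart, let the solver provide $g$, and replace \extend. Whenever $F_\ell$ is written, also by copying, store the current $g$ as $g^{(\ell)}$. Each request of $F_i$ carries a \emph{label} $\ell\le i$ and uses its path in $g^{(\ell)}$. The requests of $F_0$ have label $0$. This is consistent, because $g^{(\ell)}$ changes only when all of $F_\ell,\dots,F_L$ are rewritten. An alive request that is served by $g^{(\ell)}$ is also served by $g^{(\ell')}$ for every $\ell'>\ell$.

Let $A\eqdf\lceil(L+1)^{1/k}\rceil$. The \emph{rank} of a label $\ell\ge1$ is the largest $v$ such that $A^v$ divides $\ell$. Ranks are less than $k$, because $L<A^k$. For a label $\ell$ of rank $v$, let $\ell^+$ be the least multiple of $A^{v+1}$ above $\ell$. We maintain the following invariant in every snapshot: for each rank, at most $(A-1)\rho c_e$ paths with labels of that rank use edge $e$.

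While $F_i$ is being built, call a label $\ell\ge 1$ \emph{stale} if $\ell^+\le i$. A label $\ell\le i$ of rank $v$ that is not stale satisfies $\lfloor\ell/A^{v+1}\rfloor=\lfloor i/A^{v+1}\rfloor$. There are at most $A-1$ such labels, and each puts at most $\rho c_e$ paths on $e$. So an edge that violates the invariant for rank $v$ carries a path with a stale label of rank $v$.

Start from $F_{i-1}$, and insert the new requests one at a time with label $i$. To insert a request, first add its path. At each edge where the invariant now fails, remove one request with a stale label of the same rank. This restores the invariant. Then insert each removed request recursively, replacing its label $\ell$ by $\ell^+$.

An insertion causes at most $h$ further insertions, all of higher rank. Thus a new request causes at most $1+h+\dots+h^{k-1}\le2h^{k-1}$ insertions. Inequality~\eqref{eq:inv} follows, and with it the cost bound of Theorem~\ref{thm:frac}. Adding label $0$ to the $k$ ranks, the load is at most $\rho(1+k(A-1))\le3\rho kL^{1/k}$.
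\end{proof}

\section{The Lower Bound}
\begin{theorem}\label{thm:lb}
Let $k\ge1$, $h\ge4k$, $n\ge2$ and $c\ge1$ be integers. There is a directed acyclic graph with at most $n$ vertices, with all capacities equal to $c$, and with no path of more than $h$ edges, together with a strongly feasible input, such that the following holds. Every sequence of splittable allocations for this input with load at most
\[
\frac1{1000}\Big(\frac{\log n}{\log h}\Big)^{1/k}
\]
has cost at least $\frac12\lfloor h/2k\rfloor^k-1$ times the number of requests.
\end{theorem}

The input is fixed, so the theorem applies to offline algorithms. It also bounds the expected load and cost of randomized algorithms. Indeed, by convexity, the expected allocations have load at most the expected load, and cost at most the expected cost.

We construct an abstract packing instance in Section~\ref{sec:system} and analyze it in Section~\ref{sec:two}. We turn it into a graph in Section~\ref{sec:graph}, and choose the parameters in Section~\ref{sec:lbproof}.

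\subsection{A Packing System}\label{sec:system}
A \emph{packing system} has resources of capacity $1$, a sequence of rounds, and requests. Each request is alive during an interval of rounds and has a list of \emph{options}, which are sets of resources. Allocations, load and cost are defined as before, with options in place of paths and rounds in place of events. Our system depends on integers $k\ge1$, $b\ge2$ and $C\ge1$.

\paragraph{Coordinates and rounds.}
Consider the tree of all words of length at most $2k$ over $\{0,1,\dots,C\}$. The children of a word $u$ are $u0,u1,\dots,uC$, in this order. A word is \emph{marked} if it ends in a nonzero symbol and contains at most $k$ nonzero symbols. Number the marked words $1,\dots,D$ in postorder. Padding with zeros to length $2k$ is injective on marked words, so $D\le(4C)^k$.

Let $I(u)$ be the set of numbers of the marked words that have $u$ as a prefix. We use three properties of postorder.
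\begin{enumerate}
\item[(P1)] $I(u)$ is an interval, and if $u$ is marked then its number is the largest in $I(u)$.
\item[(P2)] If neither of $u,u'$ is a prefix of the other, then $I(u)\cap I(u')=\emptyset$.
\item[(P3)] For $a\ge1$, every number in $I(u0)$ is smaller than every number in $I(ua)$.
\end{enumerate}
The rounds are the points $t\in[b]^D$ in lexicographic order, with coordinate $1$ most significant.

\paragraph{Boxes and resources.}
Let $\Sigma\eqdf\{\pm1,\dots,\pm C\}$. For $\gamma\in\Sigma^{2k}$, let $\bar\gamma$ be the word obtained by replacing negative symbols with $0$. Let $Q(\gamma)$ be the set of numbers of the marked prefixes of $\bar\gamma$. A \emph{$\gamma$-box} is a subset of $[b]^D$ obtained by fixing all coordinates outside $Q(\gamma)$. For each $\gamma$, the $\gamma$-boxes partition the rounds. The resources are the pairs $(\gamma,X)$, where $\gamma\in\Sigma^{2k}$ and $X$ is a $\gamma$-box.

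\paragraph{Requests.}
There is a request $(\alpha,r,S)$ for every $\alpha\in\Sigma^{2k}$ with at least $k$ positive symbols, every $r\in[C]$, and every $\alpha$-box $S$. The set $Q(\alpha)$ has exactly $k$ elements $q_1<\dots<q_k$, so $|S|=b^k$. The request is alive in the rounds that agree with $S$ on all coordinates before $q_1$. These rounds form an interval that contains $S$.

Let $u_i$ be the prefix of $\bar\alpha$ with number $q_i$. By (P1), $u_1$ is the longest of these prefixes, and
\begin{equation}\label{eq:interval}
\{q_1,q_1+1,\dots,q_i\}\subseteq I(u_i).
\end{equation}
Let $\alpha[i,r]$ be obtained from $\alpha$ by replacing the symbol in position $|u_i|$ with $-r$. Write $u_i=ua$. The marked prefixes of $\overline{\alpha[i,r]}$ are $u_{i+1},\dots,u_k$, and possibly some words that extend $u0$. By (P3) and~\eqref{eq:interval}, the latter have numbers below $q_1$. Hence
\begin{equation}\label{eq:free}
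Q(\alpha[i,r])\cap\{q_1,q_1+1,\dots,D\}=\{q_{i+1},\dots,q_k\}.
\end{equation}

\paragraph{Options.}
The request $(\alpha,r,S)$ has one option $O_x$ for each point $x\in S$. For every $y\in S\setminus\{x\}$, let $q_i$ be the first coordinate in which $y$ differs from $x$. Put into $O_x$ the resource $(\alpha[i,r],X)$, where $X$ is the $\alpha[i,r]$-box that contains $y$.

By~\eqref{eq:free}, this resource depends only on $i$ and $y_{q_i}$, and different pairs $(i,y_{q_i})$ give different resources. Thus every option has exactly $H\eqdf k(b-1)$ resources. Their boxes nevertheless cover all $b^k-1$ points of $S\setminus\{x\}$.

\subsection{Feasibility and Cost}\label{sec:two}
\begin{lemma}\label{lem:feas}
In every round, the alive requests have pairwise disjoint options.
\end{lemma}
\begin{proof}
Fix a round $t$. Give each alive request $(\alpha,r,S)$ the option $O_x$, where $x\in S$ agrees with $t$ on $Q(\alpha)$. Suppose that this option contains the resource $(\gamma,X)$, put there by a point $y$ with index $i$. We show that $\gamma$, $X$ and $t$ determine the request.

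The points $t$ and $y$ agree before coordinate $q_1$, because the request is alive. They differ at $q_i$, and by~\eqref{eq:free} this coordinate is fixed in $X$. Let $q^*$ be the first fixed coordinate of $X$ at which $t$ disagrees with $X$. Then $q_1\le q^*\le q_i$, so $q^*\in I(u_i)$ by~\eqref{eq:interval}. Note that $q^*$ depends only on $X$ and $t$.

The word $u_i$ belongs to the family
\[
\{ua\mid u0\text{ is a prefix of }\bar\gamma,\ a\in[C]\}.
\]
No member of this family is a prefix of another, because a longer member has $0$ in the last position of a shorter one. By (P2), $q^*$ determines $u_i$. The symbol of $\gamma$ in position $|u_i|$ is $-r$, and replacing it with the last symbol of $u_i$ gives $\alpha$. So $r$ and $\alpha$ are determined.

Finally, the coordinates of $S$ before $q_1$ are those of $t$. Its other fixed coordinates are also fixed in $X$, by~\eqref{eq:free}, and have the same values there, since $y\in S\cap X$. So $S$ is determined.
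\end{proof}

\begin{lemma}\label{lem:cost}
Let $J$ be the number of requests. Every sequence of allocations of load at most $C/4$ has cost at least $(b^k/2-1)J$.
\end{lemma}
\begin{proof}
In round $t$, call a resource $(\gamma,X)$ \emph{hot} if $t\in X$, and call a request $(\alpha,r,S)$ \emph{tested} if $t\in S$. There are exactly $K\eqdf|\Sigma|^{2k}$ hot resources. The number $K'$ of tested requests equals the number of pairs $(\alpha,r)$. At least half of all words have $k$ or more positive symbols, so $K'\ge CK/2$. Also, $J=K'b^{D-k}$.

A tested request is alive, and each of its options other than $O_t$ contains a hot resource: take $y=t$ in the definition. The hot resources have total load at most $KC/4\le K'/2$. Hence the tested requests $j$ satisfy $\sum_jf^t_j(O_t)\ge K'/2$. Write $S_j$ for the box of request $j$. Summing over all rounds gives
\[
\sum_j\sum_{t\in S_j}f_j^t(O_t)\ge\frac{K'b^D}2=\frac{Jb^k}2.
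\]
For a fixed $j$, the value $f_j^t(O_t)$ is at most the initial weight of the option $O_t$ plus the sum of all later increases of that weight. The initial weights of the options sum to $1$, and their increases sum to the cost of $j$. The left side is therefore at most $J$ plus the total cost.
\end{proof}

\subsection{Embedding in a Graph}\label{sec:graph}
If we simply chained the resources of each option, a request could switch between options at a shared edge. The next lemma prevents this.

\begin{lemma}\label{lem:graph}
Consider a packing system with $N$ resources, $J$ requests, and $P$ options in total, each consisting of exactly $H$ resources. Suppose that in each round the alive requests have pairwise disjoint options. Let $m\eqdf HP^2+1$, and let $c\ge1$ be an integer. Then there is a directed acyclic graph with $2(N+J)Hm^3$ vertices, with capacities $c$, and with no path of more than $2H+1$ edges, and there is a strongly feasible input for it, such that the following holds. Any sequence of allocations for this input yields one for the system, with no larger load and no larger cost per request.
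\end{lemma}
\begin{proof}
Number the options $1,\dots,P$, regarding options of different requests as different. For each resource $\omega$, layer $\ell\in[H]$ and \emph{position} $z\in\mathbb Z_m^3$, create a \emph{resource edge} $e(\omega,\ell,z)$ with two new endpoints. For each request $j$, shift $s\in\mathbb Z_H$ and $z\in\mathbb Z_m^3$, create a \emph{copy} $(j,s,z)$ with a new source and a new destination.

Let $p$ be an option of $j$, and fix a cyclic order $(\omega_i)_{i\in\mathbb Z_H}$ of its resources. The \emph{canonical path} of the copy $(j,s,z)$ for $p$ runs from its source to its destination through the edges
\[
e\big(\omega_{\ell+s},\ \ell,\ z+(\ell p,\ \ell p^2,\ p)\big),\qquad\ell=1,\dots,H.
\]
Add the $H+1$ connecting edges that it needs. The graph is layered, and its paths have at most $2H+1$ edges.

We claim that a copy has only canonical paths. Any path of $(j,s,z)$ uses one resource edge in each layer. Its first position is $z+(p,p^2,p)$ and its last is $z+(Hp',Hp'^2,p')$, for options $p,p'$ of $j$. Its step from layer $\ell$ to layer $\ell+1$ was created for some option $p_\ell$, and adds $(p_\ell,p_\ell^2,0)$ to the position. The third coordinate gives $p=p'$. The first two give
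\[
\sum_{\ell=1}^{H-1}p_\ell\equiv(H-1)p,\qquad\sum_{\ell=1}^{H-1}p_\ell^2\equiv(H-1)p^2\pmod m.
\]
All four quantities lie in $[0,m)$, so these are equalities. Hence $\sum_\ell(p_\ell-p)^2=0$. Every step therefore moves to the next resource in the cyclic order of $p$, and the path is canonical.

In the input, each copy of $j$ is requested $c$ times, with the lifetime of $j$. Between consecutive rounds, departures precede arrivals. Thus every alive set is contained in the alive set of some round.

An edge $e(\omega,\ell,z)$ lies on exactly one canonical path for each option that contains $\omega$, since the edge and the option determine the copy. Give each of the identical requests the canonical path of the option chosen in a disjoint solution of the system. Then each resource edge carries at most $c$ paths. All paths through a connecting edge share an adjacent resource edge, so the same bound holds there. The input is therefore strongly feasible.

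Conversely, take the allocation in force at each round. Give option $p$ of $j$ the average weight of its canonical paths, over the $cHm^3$ requests derived from $j$. The load of a resource $\omega$ is then the average load of the $Hm^3$ edges $e(\omega,\cdot,\cdot)$. By the triangle inequality, the cost of $j$ is at most the average cost of the requests derived from it.
\end{proof}

The admissible paths are the same if we drop the directions and set the hop bound to $2H+1$. So the construction also applies to hop-bounded routing in undirected graphs.

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:lbproof}
\begin{proof}
Let $\Lambda\eqdf\log n/\log h$, and set
\[
b\eqdf\lfloor h/2k\rfloor\ge2,\qquad C\eqdf\big\lfloor\tfrac14(\Lambda/27)^{1/k}\big\rfloor.
\]
If $C=0$, then $\Lambda^{1/k}<108$, and the load bound in the theorem is below $1$. A single edge with $c$ requests then admits no such allocations, and we are done.

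Otherwise $C/4\ge(\Lambda/27)^{1/k}/32\ge\Lambda^{1/k}/1000$. By Lemma~\ref{lem:feas}, we may apply Lemma~\ref{lem:graph} to the system of Section~\ref{sec:system}. Paths have at most $2k(b-1)+1\le h$ edges, and Lemma~\ref{lem:cost} gives the cost bound.

It remains to count vertices. Let $d\eqdf(4C)^k\ge\max\{4,D\}$. Then $C(2C)^{2k}\le d^3\le b^{2d}$, so each of $N$, $J$ and $P$ is at most $b^{3d}$. Also $H\le b^d$, and hence $m\le2b^{7d}$. The number of vertices is at most $32b^{25d}\le b^{27d}\le h^\Lambda=n$.
\end{proof}

\section{The Trade-off}
We now choose the parameters. The first corollary holds for every hop bound and all capacities.

\begin{coro}\label{cor:eps}
For every $\eps\in(0,1/2]$, a randomized online algorithm maintains, on feasible inputs, nonsplittable allocations of load at most
\[
1+\eps+O\Big(\frac{\log(h/\eps)}{\eps\,\cmin}\Big)
\]
with $(\eps^{-1}\log M)^{O(\eps^{-1}\log h)}$ expected reroutes per request.
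\end{coro}
\begin{proof}
Take $B=2$. Some $k=O(\eps^{-1}\log(L/\eps))$ gives $\lambda_L\le1+\eps/3$. Apply Theorem~\ref{thm:rand} with $\eps/3$.
\end{proof}

In the next two corollaries, $n$ is sufficiently large, $\Lambda=\log n/\log h$, and algorithms are online and nonsplittable. Their guarantees are taken over all feasible inputs on all networks with at most $n$ vertices and with capacities in the stated range. The upper limit $n$ on capacities can be replaced by any fixed larger power of $n$.

\begin{coro}\label{cor:stairs}
Fix an integer $k\ge1$ and $\delta\in(0,1/2]$. Let $(\log n)^{2/\delta}\le h\le n$, and let capacities lie in $[\log h,n]$. If
\[
h^{k-1+\delta}\le R\le h^{k-\delta},
\]
then the least load that can be guaranteed with $R$ reroutes per request is $\Theta(\Lambda^{1/k})$. This holds for randomized algorithms, and for deterministic algorithms with unrestricted running time.
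\end{coro}
\begin{proof}
Take $B=\lceil h^{\delta/3}\rceil$. Since $M\le n^3$, we have $L=O(\Lambda)=O(h^{\delta/2})$, and so $64BLh^{k-1}\le R$. Theorem~\ref{thm:rand} with $\eps=1$ gives load $O(\Lambda^{1/k})$. By Lemma~\ref{lem:round}, each alive set has a nonsplittable allocation of load $O(1)$. Hence Theorem~\ref{thm:det}, with exhaustive search as the solver, gives the same bound deterministically.

For the lower bound, apply Theorem~\ref{thm:lb} with $c=\lceil\log h\rceil$. For large $h$, we have $\frac12\lfloor h/2k\rfloor^k-1>h^{k-\delta}$.
\end{proof}

On strongly feasible inputs, the same conclusion holds for capacities in $[1,n]$, by Theorem~\ref{thm:det} with $\rho=1$.

\begin{coro}\label{cor:const}
For every constant $\lambda>1$ there is a constant $K$ such that the following holds. Let $\log n\le h\le n^{1/K}$, and let capacities lie in $[K\log h,n]$. Then the least number of reroutes per request with which a randomized algorithm can guarantee load $\lambda$ is $h^{\Theta(\log\Lambda)}$.
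\end{coro}
\begin{proof}
For the upper bound, take $B=h$, so that $L=O(\Lambda)=O(h)$. Choose a constant $\eps$ and $k=O(\log\Lambda)$ such that $(1+\eps)\lambda_L\le(1+\lambda)/2$. For large $K$, Theorem~\ref{thm:rand} gives load at most $\lambda$ with $64Lh^k=h^{O(\log\Lambda)}$ reroutes per request.

For the lower bound, take $K\ge1000\lambda$ and $k=\lfloor\log\Lambda/\log(1000\lambda)\rfloor$. Then $1\le k\le\log h$ and $\Lambda^{1/k}\ge1000\lambda$. For large $n$ we have $\lfloor h/2k\rfloor\ge\sqrt h$. Theorem~\ref{thm:lb} forces $\frac12h^{k/2}-1=h^{\Omega(\log\Lambda)}$ reroutes per request.
\end{proof}

\section{Discussion}
In the analysis of Even and Medina~\cite{EM}, a request is rerouted when departures make another path much lighter than its own path was when it was chosen. Our algorithm instead moves old requests out of the way of new ones, and follows the resulting displacements to depth $k-1$. The lower bound shows that the factor of roughly $h$ paid for each level is inherent. Since it holds offline, in the range of Corollary~\ref{cor:stairs} knowledge of the durations, or even of the whole input, improves the load by at most a constant factor.

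Several cases remain open. Theorem~\ref{thm:lb} needs $h\ge4k$, so it does not determine the number of reroutes required for constant load when $h$ is constant. We have not determined the trade-off for budgets very close to a power of $h$. Unlike the bounds of~\cite{AAPW,EM}, our upper bounds depend on the total capacity, through $\log M$. Finally, our nonsplittable algorithm with load $1+\eps$ is randomized, and we do not know a deterministic one under the same assumption on the capacities.

\end{document}
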